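# The Limits of Online Planning with Few Bellman Backups

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the regret of online learning in discounted Markov decision processes depends on the amount of dynamic programming done between policy updates. Consider $K$ epochs with adversarial rewards, effective horizon $H$, $A$ actions, and $m$ Bellman backups per epoch. We show that the best regret guarantee that does not depend on the number of states is
$$\min\Big\{K,\ \sqrt{H(1+H/m)\,K\log A}\Big\},$$
up to universal constants. The lower bound holds for all randomized learners, even if backups are exact, can be applied to arbitrary functions, and come in parallel batches. The upper bound is attained by the RAVI-UCB algorithm of Moulin and Neu (2023). In their units, we improve its optimization error from $H^2\sqrt{T\log A}$ to $H^{3/2}\sqrt{T\log A}$, and show that no method with one backup per epoch does better against adversarial rewards.

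## 1. Introduction

The question of how carefully a policy should be evaluated before it is improved goes back at least to modified policy iteration (Puterman and Shin, 1978). In online Markov decision processes (MDPs), where rewards change adversarially, most algorithms solve a complete planning or evaluation problem before each update. Even-Dar et al. (2009) evaluate every policy exactly, Zimin and Neu (2013) solve a convex program over occupancy measures, and recent policy optimization methods run a full backward pass (Li and Tsuchiya, 2026; Schlisselberg et al., 2026). This regime is now understood. With returns normalized to $[0,1]$, Schlisselberg et al. (2026) show that the optimal state-independent regret over $K$ episodes of length $H$ is of order $\sqrt{HK\log A}$.

Moulin and Neu (2023) showed that much less work suffices for sublinear regret. Their algorithm RAVI-UCB applies the transition operator only once per epoch, and its optimization error is at most of order $H^{3/2}\sqrt{K\log A}$. They observe that the guarantee extends to adversarial rewards, and that many iterations per update would save a factor $\sqrt H$ at a large computational cost. Moulin et al. (2025) later obtained the exponent $5/4$ for a variant designed for linear MDPs. We know of no lower bound that separates one backup per epoch from unlimited computation.

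It is easy to see why such a separation might exist. Value iteration moves a reward by one transition per backup, so a new reward needs about $H/m$ epochs to affect early decisions. However, a learner need not run value iteration. If transitions are deterministic, a single backup of a function that numbers the states reveals the whole model. Lower bounds for value iteration exclude such queries by a span condition (Goyal and Grand-Clément, 2023; Lee and Ryu, 2023). An online learner has the further advantage of spending all its $Km$ backups on the same kernel.

We show that the delay is unavoidable without any restriction on the queries. Our construction hides the likely successor of each state under a small amount of noise. We prove that rewards then travel only one transition per round of backups, however the learner has used its earlier rounds. This gives a regret lower bound of order $\sqrt{H(1+H/m)K\log A}$. We also give a sharper analysis of RAVI-UCB that matches the bound for every $m$, with no logarithmic gap. Thus the right exponent of $H$ for one backup per epoch is $1$, and order $H$ backups per epoch are necessary and sufficient to reach the exponent $1/2$.

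Sections 2 and 3 describe the model and the algorithm. Section 4 proves both bounds, Section 5 applies them to exact planning and to linear mixture MDPs, and Section 6 discusses related work and scope.

**Notation.** We write $\Delta(\mathcal Z)$ for the distributions on a finite set $\mathcal Z$, $\langle\cdot,\cdot\rangle$ for the standard inner product, and $\mathrm{KL}$ for relative entropy. Operations on functions are pointwise. All procedures are measurable.

## 2. Preliminaries

We work with a finite state space $\mathcal X$, an action space $\mathcal A$ of size $A\ge2$, a transition kernel $P$, an initial distribution $\nu_0$, and a discount factor $\gamma\in[1/2,1)$. The effective horizon is $H=1/(1-\gamma)\ge2$. For $V\in\mathbb R^{\mathcal X}$, let
$$(PV)(x,a)=\sum_{x'}P(x'|x,a)V(x'),\qquad (EV)(x,a)=V(x).$$
We call the vector $PV$ the *backup* of $V$.

A stationary policy $\pi$ has the normalized occupancy measure $\mu^\pi(x,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_\pi[X_t=x,A_t=a]$. Its state marginal $\nu^\pi$ satisfies the flow equation
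$$\nu^\pi=\gamma P^{\mathsf T}\mu^\pi+(1-\gamma)\nu_0. \tag{1}$$
The conditional relative entropy is $\mathcal H(\pi\|\pi')=\sum_x\nu^\pi(x)\,\mathrm{KL}(\pi(\cdot|x)\|\pi'(\cdot|x))$. Lemma A.1 of Moulin and Neu (2023) states that any two policies satisfy
$$\mathrm{KL}(\mu^\pi\|\mu^{\pi'})\le H\,\mathcal H(\pi\|\pi'). \tag{2}$$

The learner knows $\mathcal X,\mathcal A,\gamma,\nu_0$ and the number of epochs $K$. The kernel and the rewards $r_1,\dots,r_K:\mathcal X\times\mathcal A\to[0,1]$ are fixed in advance. For integers $m,q\ge1$ and $R\ge0$, an *$(m,q,R)$-learner* does the following in epoch $k$.

1. It runs at most $m$ successive rounds of backups. In each round it chooses at most $q$ functions $V\in\mathbb R^{\mathcal X}$ and receives their backups exactly.
2. It commits to a stationary policy $\pi^{(k)}$. It observes a trajectory of this policy, started from $\nu_0$ and stopped with probability $1-\gamma$ after each transition.
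3. It observes the function $r_k$.

The learner may also read a total of $R$ rows $P(\cdot|x,a)$ of its choice, at any time. It may randomize, and its memory and other computation are unlimited. Its regret is
$$\mathfrak R_K=\max_\pi\ \mathbb E\Big[\sum_{k=1}^K\big\langle\mu^\pi-\mu^{\pi^{(k)}},r_k\big\rangle\Big].$$
Moulin and Neu sum over time steps instead of epochs. To compare rates with theirs, multiply by $H$ and put $K=T/H$.

## 3. Algorithm

We study RAVI-UCB with $m$ iterations per epoch. For $m=1$ these are the updates of Moulin and Neu (2023), which build on Geist et al. (2019). Below, $\Pi_H$ truncates to $[0,H]$, $\widehat P_s$ is an estimate of $P$, and $\mathrm{CB}_s$ is an exploration bonus.

> **Algorithm 1 (RAVI-UCB with $m$ iterations per epoch).**
> Let $V_1=0$ and let $\pi_1$ be uniform. In epoch $k$, play $\pi^{(k)}=\pi_{(k-1)m+1}$. After observing $r_k$, compute for $s=(k-1)m+1,\dots,km$:
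> $$Q_{s+1}=\Pi_H\big[r_k+\mathrm{CB}_s+\gamma\widehat P_sV_s\big],$$
> $$V_{s+1}(x)=\tfrac1\eta\log\textstyle\sum_a\pi_s(a|x)e^{\eta Q_{s+1}(x,a)},\qquad \pi_{s+1}=\pi_s\,e^{\eta(Q_{s+1}-EV_{s+1})}.$$

The bonuses are *valid* if $|\gamma(\widehat P_s-P)V_s|\le \mathrm{CB}_s$ for all $s$. The choice $\widehat P_s=P$, $\mathrm{CB}_s=0$ is valid and gives an $(m,1,0)$-learner.

## 4. Main Result & Analysis

Both bounds are expressed through
$$D_m=H\Big(1+\frac Hm\Big)\log A.$$

**Theorem 4.1 (lower bound).** *For every $H\ge2$ and all integers $A\ge2$, $K,m,q\ge1$, $R\ge0$, there are a finite state space and an initial distribution with the following property. For every $(m,q,R)$-learner, some kernel and reward sequence give*
$$\mathfrak R_K\ge\frac1{2000}\min\big\{K,\sqrt{D_mK}\big\}.$$

**Theorem 4.2 (upper bound).** *Run Algorithm 1 with $\eta=\sqrt{\log A/(mH(H+m)K)}$. Whenever the bonuses are valid, every policy $\pi$ satisfies*
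$$\sum_{k=1}^K\big\langle\mu^\pi-\mu^{\pi^{(k)}},r_k\big\rangle\le\frac1m\sum_{s=1}^{Km}\big\langle\mu^{\pi_s},\min\{2\mathrm{CB}_s,H\}\big\rangle+4\sqrt{D_mK}.$$
*In particular, exact backups give $\mathfrak R_K\le\min\{K,4\sqrt{D_mK}\}$.*

The rate depends on neither $q$ nor $R$. Only the number of successive rounds matters.

We prove the lower bound in Sections 4.1–4.3 and the upper bound in Sections 4.4–4.5. Two auxiliary lemmas are proved in the appendices.

### 4.1 Hiding a Transition

A backup makes one linear measurement of each row of $P$. We first need a row that is almost deterministic, but whose likely outcome cannot be found from such measurements.

**Lemma 4.3.** *For every integer $t\ge1$ and all $\delta,\zeta\in(0,1/2)$, there are an integer $N$ and a random probability vector $p\in\mathbb R^N$ such that:*

1. *the largest coordinate $\sigma$ of $p$ is uniformly distributed, and $p(\sigma)\ge1-\delta$;*
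2. *any procedure that makes at most $t$ adaptive exact measurements $\langle p,v\rangle$, $v\in\mathbb R^N$, guesses $\sigma$ with probability at most $\zeta$.*

The proof is in Appendix A.1. It spreads the remaining mass over groups of coordinates at very different scales, one group per measurement. A blind guess shows that $1/N\le\zeta$.

### 4.2 Rewards Travel One Layer per Round

A *delay line* has layers $\mathcal Y_0,\dots,\mathcal Y_L$. The first has $n$ states and each of the others has $N$. Every $x\in\mathcal Y_i$ with $i<L$ receives an independent copy $p_x$ of the vector in Lemma 4.3, regarded as a distribution on $\mathcal Y_{i+1}$. We call its largest coordinate $\sigma(x)$ the *pointer* of $x$. Every $y\in\mathcal Y_L$ receives an independent uniform sign $f(y)$. Let $\xi(x)$ be the sign reached by following pointers from $x$ to the last layer.

An *observer* works in rounds. In each round it chooses some functions $V$ and receives $\langle p_x,V\rangle$ for all $x$. It may use at most $t$ functions in total. After a fixed number of rounds it is shown all of $f$. It then has $L-1$ more rounds, and finally outputs a distribution $\rho\in\Delta(\mathcal Y_0)$.

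With $L$ rounds after seeing $f$, value iteration would compute $\xi$ to within $2L\delta$. The next lemma shows that one round fewer gives almost nothing.

**Lemma 4.4.** *Every randomized observer satisfies $\mathbb E\langle\rho,\xi\rangle\le nL\sqrt{2\zeta}$.*

*Proof.* By conditioning on its randomness, we may assume that the observer is deterministic. Let $\mathcal F_0$ and $\mathcal F_1$ be its information just before and just after seeing $f$. For $2\le s\le L$, let $\mathcal F_s$ be its information after $s-1$ further rounds. Write $\omega_x=p_x$ outside the last layer and $\omega_x=f(x)$ in it. Fix $X_0\in\mathcal Y_0$ and let $X_{j+1}=\sigma(X_j)$. We use two facts.

**(a)** Given $\mathcal F_s$, the variables $\omega_x$ are independent. For $s\ge1$, the conditional law of $\omega_x$ given $\mathcal F_s$ is a function of $\mathcal F_{s-1}$ and $\omega_x$.

Indeed, each round, and also the disclosure of $f$, reveals a separate function of each $\omega_x$. These functions are determined by the past. Conditioning independent variables on separate functions of each preserves independence, and updates each law using only its own observation. Induction gives (a).

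**(b)** Let $j<L$. A guess of $\sigma(X_j)$ computed from $\mathcal F_L$, $X_j$, the variables $(\omega_x)_{x\ne X_j}$ and independent randomness is correct with probability at most $\zeta$.

To see this, fix $x\in\mathcal Y_j$ and condition on $(\omega_{x'})_{x'\neq x}$. This determines whether $X_j=x$ and leaves the law of $p_x$ unchanged. The guess is now the output of a procedure making at most $t$ measurements of $p_x$. Apply Lemma 4.3 and sum over $x$.

Define
$$g_s(x)=\mathbb E[\xi(x)\mid\mathcal F_s],\qquad W_s(x,y)=\mathbb P[\sigma(x)=y\mid\mathcal F_s],\qquad \alpha_s=\mathbb E\big[g_s(X_{L-s})^2\big].$$
Since $f$ is independent of $\mathcal F_0$, we have $\alpha_0=0$. We claim that
$$\alpha_s\le\alpha_{s-1}+2L\zeta\qquad(1\le s\le L). \tag{3}$$

Put $i=L-s$ and $Y=X_{i+1}$. Using fresh randomness, draw $Y'$ from $W_s(X_i,\cdot)$. Let $\omega_<$ and $\omega_>$ collect the variables in the layers before and after layer $i$. By (a), given $(\mathcal F_s,\omega_<,\omega_>)$, the states $Y$ and $Y'$ are independent with common law $W_s(X_i,\cdot)$. Also by (a),
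$$g_s(X_i)=\mathbb E\Big[\sum_yW_s(X_i,y)\,\xi(y)\ \Big|\ \mathcal F_s,\omega_<\Big].$$
Jensen's inequality therefore gives
$$\alpha_s\le\mathbb E\Big[\Big(\sum_yW_s(X_i,y)\,\xi(y)\Big)^2\Big]=\mathbb E[\xi(Y)\xi(Y')]. \tag{4}$$

We now go back one step. By (a), the pair $(Y,Y')$ is a function of $\mathcal F_{s-1}$, the variables in layers $0,\dots,i$, and fresh randomness. It is thus independent of $\omega_>$ given $\mathcal F_{s-1}$.

Take a fresh sample $\widetilde\omega_>$ from the conditional law of $\omega_>$ given $\mathcal F_{s-1}$. Follow pointers from $Y'$, but switch to $\widetilde\omega_>$ on first reaching a state of the pointer path from $Y$. Let $\widetilde\xi$ be the resulting sign. The two walks never use the same variable. Hence, given $(\mathcal F_{s-1},Y,Y')$, the signs $\xi(Y)$ and $\widetilde\xi$ are independent with means $g_{s-1}(Y)$ and $g_{s-1}(Y')$. Moreover, $\widetilde\xi=\xi(Y')$ unless the pointer paths from $Y$ and $Y'$ meet. Consequently,
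$$\mathbb E[\xi(Y)\xi(Y')]\le\mathbb E[g_{s-1}(Y)g_{s-1}(Y')]+2\,\mathbb P[\text{the paths meet}]. \tag{5}$$
The states $Y$ and $Y'$ have the same conditional law given $\mathcal F_{s-1}$. By Cauchy–Schwarz, the first term is at most $\alpha_{s-1}$.

Suppose that the paths first meet in layer $j+1$, where $i\le j<L$. If $j=i$, then $Y'$ is a correct guess of $\sigma(X_i)$. If $j>i$, the path from $Y'$ visits some $x'\ne X_j$ in layer $j$, and $\sigma(x')$ is a correct guess of $\sigma(X_j)$. Both guesses have the form allowed in (b). The paths therefore meet with probability at most $L\zeta$, and (4) and (5) prove (3).

We conclude that $\mathbb E[g_L(x)^2]\le2L^2\zeta$ for every $x\in\mathcal Y_0$. Since $\rho$ is $\mathcal F_L$-measurable,
$$\mathbb E\langle\rho,\xi\rangle=\mathbb E\langle\rho,g_L\rangle\le\sum_{x\in\mathcal Y_0}\mathbb E|g_L(x)|\le nL\sqrt{2\zeta}.\qquad\square$$

### 4.3 The Hard Instance

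We now prove Theorem 4.1 by bounding the average regret over a random instance. Set
$$L=\lfloor H\rfloor,\qquad n=A^L,\qquad b=\min\{K,\lceil L/m\rceil\},\qquad J=\lfloor K/b\rfloor,$$
$$t=Kmq,\qquad\delta=\frac{10^{-5}}{KL},\qquad\zeta=\frac{10^{-10}}{(KnL)^2},\qquad C=10^5K(K+R).$$

**Construction.** The MDP has $C$ disjoint components, drawn independently. Each begins with a complete $A$-ary tree of depth $L$, in which the action selects the child. The $n$ leaves form layer $\mathcal Y_0$ of a delay line. Within the line, $P(\cdot|x,a)=p_x$ for every action, and the states of the last layer are absorbing. The distribution $\nu_0$ is uniform on the $C$ roots.

Divide the first $bJ$ epochs into $J$ blocks of length $b$. For each block $j$, draw fresh uniform signs $f_j$ on the last layers. Throughout block $j$, the reward is $(1+f_j(y))/2$ at a last-layer state $y$ and zero elsewhere. The remaining epochs have zero reward.

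Let $\xi^c_j(x)$ be the sign of block $j$ reached by following pointers from leaf $x$ of component $c$. A policy $\pi$ induces a distribution $\rho^c$ on the leaves of that component. A trajectory reaches the last layer at time $2L$, and follows the pointers with probability at least $1-L\delta$. Thus, for $k$ in block $j$,
$$\Big|\langle\mu^\pi,r_k\rangle-\frac{\gamma^{2L}}2\Big(1+\frac1C\sum_c\langle\rho^c,\xi_j^c\rangle\Big)\Big|\le L\delta. \tag{6}$$

**The learner.** Call a component *touched* if a trajectory starts in it or one of its rows is read. At most $K+R$ components are ever touched.

Fix a component $c$ and an epoch $k$ in block $j$. We turn the learner into an observer of the delay line in $c$, with $f=f_j$. The observer samples all other components and the signs of all other blocks itself. It simulates the learner until $\pi^{(k)}$ is chosen, and outputs the corresponding leaf distribution $\rho^c_k$. If $c$ is touched earlier, it stops and outputs a fixed distribution.

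This simulation uses at most $t$ functions. It does not need $f_j$ until the end of the first epoch of block $j$. From then on, at most $(b-1)m\le L-1$ rounds precede the choice of $\pi^{(k)}$. Lemma 4.4 therefore applies, after padding with empty rounds. The output equals $\rho_k^c$ unless $c$ is touched, so
$$\mathbb E\Big[\frac1C\sum_c\langle\rho_k^c,\xi_j^c\rangle\Big]\le nL\sqrt{2\zeta}+\frac{2(K+R)}C\le\frac{4\cdot10^{-5}}K. \tag{7}$$

**The comparator.** A single stationary policy can select, in every component, the leaf maximizing $\sum_j\xi_j^c(x)$. The pointer paths from the $n$ leaves end at distinct states with probability at least $1-n^2L/N\ge1-10^{-10}$. Given such pointers, the $nJ$ signs $\xi^c_j(x)$ are independent and uniform. Given any other pointers, the expected maximum is nonnegative. With $u=\min\{J,\lfloor\log_2n\rfloor\}$, Lemma B.1 gives
$$\mathbb E\max_x\sum_{j=1}^J\xi_j^c(x)\ge(1-10^{-10})\frac{\sqrt{uJ}}{10}. \tag{8}$$

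We have $\gamma^{2L}\ge(1-1/H)^{2H}\ge1/16$. By (6)–(8), the average regret is at least
$$(1-10^{-10})\frac{b\sqrt{uJ}}{320}-4\cdot10^{-5}. \tag{9}$$

Note that $bJ\ge K/2$. If $u=J$, then $b\sqrt{uJ}\ge K/2$. Otherwise $u=\lfloor L\log_2A\rfloor\ge\frac14H\log A$. In that case $J\ge2$, so
$$b=\lceil L/m\rceil\ge\max\{1,H/(2m)\}\ge\tfrac13(1+H/m),$$
and $b^2uJ\ge D_mK/24$. In both cases,
$$b\sqrt{uJ}\ge\tfrac15\min\{K,\sqrt{D_mK}\}.$$
This minimum is at least one, so (9) exceeds the bound in Theorem 4.1. Some realization of the kernel and rewards therefore attains that bound. $\square$

### 4.4 Optimistic Planning

We turn to Theorem 4.2 and assume that the bonuses are valid. Let $S=Km$, $\mu_s=\mu^{\pi_s}$, $\nu_s=\nu^{\pi_s}$ and $\bar r_s=r_{\lceil s/m\rceil}$. Define
$$e_s=Q_{s+1}-\bar r_s-\gamma PV_s,\qquad\mathcal E=\sum_{s=1}^S\langle\mu_s,e_s\rangle,\qquad\tau_s=\tfrac12\|\mu_{s+1}-\mu_s\|_1.$$
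Each $V_s$ takes values in $[0,H]$, and hence so does $\bar r_s+\gamma PV_s$. The untruncated update exceeds this function by an amount in $[0,2\mathrm{CB}_s]$. It follows that
$$0\le e_s\le\min\{2\mathrm{CB}_s,H\}. \tag{10}$$

We start with the telescoping argument of Moulin and Neu (2023, Lemma 4.3), keeping the movement of the occupancy measures explicit.

**Lemma 4.5.** *Every policy $\pi$ satisfies*
$$\sum_{s=1}^S\langle\mu^\pi-\mu_s,\bar r_s\rangle\le\mathcal E+\frac{\log A}\eta+H+H\sum_{s=1}^S\tau_s.$$

*Proof.* By (1), every occupancy measure $\mu$ satisfies
$$\langle\mu,Q_{s+1}-EV_s\rangle=\langle\mu,\bar r_s+e_s\rangle-(1-\gamma)\langle\nu_0,V_s\rangle.$$
Since $e_s\ge0$, this gives
$$\langle\mu^\pi-\mu_s,\bar r_s\rangle\le\langle\mu^\pi-\mu_s,Q_{s+1}-EV_s\rangle+\langle\mu_s,e_s\rangle.$$
For the comparator, the policy updates telescope:
$$\sum_s(Q_{s+1}-EV_s)=\frac1\eta\log\frac{\pi_{S+1}}{\pi_1}+EV_{S+1}\le\frac{\log A}\eta+H.$$
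For the learner, $\langle\mu_{s+1},Q_{s+1}-EV_{s+1}\rangle=\mathcal H(\pi_{s+1}\|\pi_s)/\eta\ge0$. Therefore
$$\langle\mu_s,Q_{s+1}-EV_s\rangle\ge\langle\nu_{s+1},V_{s+1}\rangle-\langle\nu_s,V_s\rangle-H\tau_s.$$
Sum over $s$ and use $V_1=0$ and $V_{S+1}\ge0$. $\square$

Bounding the advantages by $H$ would give $\tau_s=O(\eta H^{3/2})$. The next lemma saves a factor $\sqrt H$ on average. Its proof telescopes the squared values. Because $V_s$ is not the value function of $\pi_s$, this produces an error proportional to $\tau_s$ itself, which we then absorb.

**Lemma 4.6.** *If $\eta\le H^{-2}$ and $\mathcal E\le S$, then $\sum_{s=1}^S\tau_s\le2\eta HS$.*

*Proof.* Fix $x$, draw $a\sim\pi_{s+1}(\cdot|x)$, and put $Z=Q_{s+1}(x,a)-V_{s+1}(x)$. Then
$$\mathbb E e^{-\eta Z}=1,\qquad\eta\,\mathbb EZ=\mathrm{KL}(\pi_{s+1}(\cdot|x)\|\pi_s(\cdot|x))\ge0.$$
We have $|\eta Z|\le1$, and $e^{-z}\le1-z+z^2$ on $[-1,1]$. Hence
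$$\eta\,\mathbb EZ\le\eta^2\,\mathbb EZ^2\le\eta^2\big(\mathbb E\,Q_{s+1}(x,a)^2-V_{s+1}(x)^2\big),$$
where the second step uses $V_{s+1}(x)\,\mathbb EZ\ge0$. Average over $x\sim\nu_{s+1}$. Pinsker's inequality and (2) give $2\tau_s^2\le H\,\mathcal H(\pi_{s+1}\|\pi_s)$, and so
$$\frac{2\tau_s^2}{\eta^2H}\le\langle\mu_{s+1},Q_{s+1}^2\rangle-\langle\nu_{s+1},V_{s+1}^2\rangle. \tag{11}$$

Next,
$$Q_{s+1}^2-(\gamma PV_s)^2=(\bar r_s+e_s)(Q_{s+1}+\gamma PV_s)\le2H(\bar r_s+e_s).$$
Jensen's inequality and (1) give $\langle\mu_s,(\gamma PV_s)^2\rangle\le\langle\nu_s,V_s^2\rangle$. Replacing $\mu_{s+1}$ by $\mu_s$ costs at most $H^2\tau_s$, so
$$\langle\mu_{s+1},Q_{s+1}^2\rangle\le H^2\tau_s+2H\langle\mu_s,\bar r_s+e_s\rangle+\langle\nu_s,V_s^2\rangle.$$
Substituting into (11) and summing yields
$$\frac2{\eta^2H}\sum_s\tau_s^2\le H^2\sum_s\tau_s+2H(S+\mathcal E).$$

Write $\sum_s\tau_s=z\eta HS$. The left side is at least $2z^2HS$ by Cauchy–Schwarz. The right side is at most $(z+4)HS$ by the assumptions. Thus $2z^2\le z+4$, which implies $z\le2$. $\square$

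### 4.5 Putting Everything Together

By (10), it suffices to bound the sum in Theorem 4.2 by $\mathcal E/m+4\sqrt{D_mK}$. That sum is at most $K$, so we may assume $K>D_m$ and $\mathcal E\le S$. Then $\eta\le1/(H(H+m))\le H^{-2}$, and Lemma 4.6 applies.

For every iteration $s$ belonging to epoch $k$,
$$\big\langle\mu_s-\mu^{\pi^{(k)}},r_k\big\rangle\le\sum_{s'=(k-1)m+1}^{km}\tau_{s'}.$$
Average over the $m$ iterations of each epoch and apply Lemmas 4.5 and 4.6:
$$\begin{aligned}\sum_k\big\langle\mu^\pi-\mu^{\pi^{(k)}},r_k\big\rangle&\le\frac1m\sum_s\langle\mu^\pi-\mu_s,\bar r_s\rangle+\sum_s\tau_s\\&\le\frac{\mathcal E}m+\frac{\log A}{\eta m}+2\eta H(H+m)K+\frac Hm.\end{aligned}$$
For our choice of $\eta$, the two middle terms sum to $3\sqrt{D_mK}$. Finally, $H/m\le D_m\le\sqrt{D_mK}$. This proves Theorem 4.2. $\square$

## 5. Applications

### 5.1 Exact Backups

Solving the two bounds for $K$ gives the cost of reaching a prescribed average regret.

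**Corollary 5.1.** *Let $0<\varepsilon<1/2000$. The smallest $K$ for which an $(m,q,R)$-learner can guarantee $\mathfrak R_K\le\varepsilon K$ in all finite MDPs satisfies*
$$K=\Theta\Big(\frac{H(1+H/m)\log A}{\varepsilon^2}\Big),\qquad Km=\Theta\Big(\frac{H(H+m)\log A}{\varepsilon^2}\Big).$$

In particular, increasing $m$ from $1$ to $\lceil H\rceil$ divides the number of epochs by order $H$. It changes the total number of rounds by only a constant factor.

### 5.2 Linear Mixture MDPs

We use the assumption of Moulin and Neu (2023). The kernel is $P(x'|x,a)=\langle\theta,\psi(x,a,x')\rangle$ for an unknown $\theta\in\mathbb R^d$ with $\|\theta\|_2\le B$. An oracle supplies the features $\varphi_V(x,a)=\sum_{x'}\psi(x,a,x')V(x')$, and $\|\varphi_V(x,a)\|_2\le BH$ whenever $V\in[0,H]^{\mathcal X}$.

Take $m=1$. Each transition $(x,a,x')$ of epoch $k$ gives a regression sample with features $\varphi_{V_k}(x,a)$ and response $V_k(x')$. Let $\widehat\theta_k$ be the ridge estimate from the epochs before $k$, with regularization parameter $B^{-2}$. Let $\Lambda_k$ be its regularized Gram matrix and $\Gamma_k=\log\det(B^2\Lambda_k)$. Set
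$$\widehat P_kV_k=\langle\widehat\theta_k,\varphi_{V_k}\rangle,\qquad\mathrm{CB}_k=\beta_k\|\varphi_{V_k}\|_{\Lambda_k^{-1}},\qquad\beta_k=1+H\sqrt{\Gamma_k+2\log K}.$$
This uses the features of one function per epoch.

**Theorem 5.2.** *With these choices and the learning rate of Theorem 4.2, Algorithm 1 satisfies*
$$\mathfrak R_K\le5H\sqrt{K\log A}+\widetilde O\big(d\sqrt{HK}\big),$$
*where $\widetilde O$ hides logarithmic factors in $K$, $H$ and $1+B$. Conversely, let $d,B\ge1$. Every learner that accesses $\psi$ only through the features of one function per epoch has worst-case regret $\Omega(\min\{K,H\sqrt{K\log A}\})$, even if it knows $\theta$.*

The proof is in Appendix A.2. In time-step units, the upper bound is $\widetilde O(\sqrt{(d^2H^2+H^3\log A)T})$. The original bound was $\widetilde O(\sqrt{(d^2H^3+B^2dH+H^4\log A)T})$. When $d^2$ is below $H\log A$ by a sufficient logarithmic factor, the two bounds of Theorem 5.2 match up to constants. In that regime, limited planning costs more regret than estimating the model.

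## 6. Discussion

### 6.1 Results and Comparisons

The table compares optimization errors, omitting factors in $A$ and $d$.

| Result | Backups per epoch | Epoch units | Time-step units |
|---|---|---|---|
| Moulin and Neu (2023), upper bound | $1$ | $H^{3/2}\sqrt K$ | $H^2\sqrt T$ |
| Moulin et al. (2025), upper bound for linear MDPs | $1$ | $H^{5/4}\sqrt K$ | $H^{7/4}\sqrt T$ |
| Schlisselberg et al. (2026), both bounds, finite horizon | unlimited | $\sqrt{HK}$ | $H\sqrt T$ |
| **This paper, both bounds** | $1$ | $H\sqrt K$ | $H^{3/2}\sqrt T$ |
| **This paper, both bounds** | $m$ | $\sqrt{H(1+H/m)K}$ | $H\sqrt{(1+H/m)T}$ |

Several ingredients of the lower bound are known. A tree encoding exponentially many experts appears in the lower bound of Schlisselberg et al. (2026). Holding rewards constant over blocks is the standard argument for delayed prediction (Weinberger and Ordentlich, 2002). Here feedback is immediate, and the main work is to show that limited computation creates the delay.

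The induction in Lemma 4.4 is in the spirit of pointer chasing (Nisan and Wigderson, 1993) and alternating extraction (Dziembowski and Pietrzak, 2007). Lemma 4.3 is a tool of the kind used in sparse recovery. Price and Woodruff (2013) handle adaptive measurements with dense Gaussian noise, and Kunsch et al. (2024) handle nonadaptive measurements with summable noise. We need adaptive measurements of a probability vector, so we give a direct proof using barycentric spanners (Awerbuch and Kleinberg, 2008).

Total-variance arguments related to Lemma 4.6 are familiar from planning with a generative model (Azar et al., 2013; Kozuno et al., 2022). Schlisselberg et al. (2026) use one to control policy updates under exact evaluation. Lemma 4.6 shows that the same saving is available for iterates that never evaluate a policy.

### 6.2 Limitations and Future Directions

Our upper bounds cover fixed rewards, but the lower bound needs changing rewards. It limits any guarantee that extends to adversarial rewards, as that of RAVI-UCB does. It does not rule out faster methods for a fixed reward. We also make no claim that the statistical term in Theorem 5.2 is optimal.

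The hard instances are very large: the proof of Lemma 4.3 gives $\log N\le(t+1)^{O(t)}\log(1/(\delta\zeta))$ with $t=Kmq$. Some growth with the budget is needed, since $|\mathcal X|$ backups reveal $P$. If each entry of a backup is rounded to $w$ bits, deterministic transitions and $N=\lceil2^{wt}/\zeta\rceil$ suffice. A deterministic procedure then has at most $2^{wt}$ possible guesses, which replaces Lemma 4.3, and the rest of the proof is unchanged. We leave open the trade-off for a prescribed number of states.

Finally, our model counts rounds of backups and requires the policy to be fixed before each epoch. It does not cover products with $P^{\mathsf T}$ or lookahead search during a trajectory. It would be interesting to know whether access to $P^{\mathsf T}$ changes the rate.

## A. Omitted Proofs

### A.1 Proof of Lemma 4.3

We need a change of variables that remains valid for adaptive measurements.

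**Lemma A.1.** *Suppose a deterministic procedure makes $j$ adaptive linear measurements of $z\in\mathbb R^N$, with answers $Z(z)$. Let $h(Z)$ be a measurable vector orthogonal to all measurement vectors used when the answers are $Z$. Then $\Psi(z)=z+h(Z(z))$ is a volume-preserving bijection, and $Z\circ\Psi=Z$.*

*Proof.* By induction over the measurements, the inputs $z$ and $z\pm h(Z(z))$ give the same answers. Thus $Z\circ\Psi=Z$, and $\Psi$ has the measurable inverse $z\mapsto z-h(Z(z))$.

We prove preservation of volume by induction on $j$, allowing the domain to be any affine subspace to which $h$ is parallel. For $j=0$, the map is a translation. For $j>0$, the first measurement partitions the domain into parallel affine subspaces, possibly just one. Each is preserved by $\Psi$, and on each only $j-1$ measurements remain. The induction hypothesis and Fubini's theorem finish the proof. $\square$

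**The distribution.** Put $w=t+2$ and $\kappa=\lceil w/\delta\rceil$. Define
$$M_1=\lceil w^2/\zeta\rceil,\qquad M_s=M_1\big(5\kappa M_{s-1}^2\big)^{s-1}\quad(2\le s\le w),\qquad a_s=\frac1{\kappa M_s}.$$
Let $N=1+\sum_sM_s$. Split the coordinates into $\{0\}$ and groups $\mathcal S_1,\dots,\mathcal S_w$ of sizes $M_1,\dots,M_w$. Draw $z$ uniformly from the box
$$\mathcal B=[1,2]\times\prod_{s=1}^w[0,a_s]^{\mathcal S_s}.$$
Let $p$ be $z/\sum_iz_i$, with coordinates shuffled by an independent uniform permutation $\varpi$. Since $\sum_{i\ne0}z_i\le w/\kappa\le\delta$, the first property holds with $\sigma=\varpi(0)$.

**Reduction.** It suffices to consider deterministic procedures. We can run such a procedure on the shuffled, unnormalized vector by first measuring the sum of its coordinates. We append a last measurement of the guessed coordinate, and extend the procedure arbitrarily to all inputs in $\mathbb R^N$. For each $\varpi$, this gives adaptive measurement vectors $v_1,\dots,v_w$ acting on $z$. Write
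$$c_s(i)=(v_1(i),\dots,v_s(i))\in\mathbb R^s.$$

For $I\subseteq\mathcal S_s$ of size $s$, let $G_{s,I}$ be the set of pairs $(\varpi,z)$ such that
$$c_s(0)=\sum_{i\in I}\lambda_ic_s(i)\quad\text{for some }\lambda\in[-1,1]^I. \tag{12}$$
Let $G_s=\bigcup_IG_{s,I}$, and let $G_0=G_{0,\emptyset}$ be the whole space. For fixed $\varpi$, membership in $G_s$ depends only on the first $s-1$ answers.

If the guess is correct, then $v_w$ is the unit vector $\mathbf 1_0$, and $G_w$ fails. Since $\sum_{s\le w}s/M_1\le\zeta$, it is enough to prove
$$\mathbb P[G_{s-1}\setminus G_s]\le s/M_1\qquad(1\le s\le w). \tag{13}$$

Fix $s$ and a set $I\subseteq\mathcal S_{s-1}$ of size $s-1$, taking $I=\emptyset$ if $s=1$. Form a box $\mathcal B'$ from $\mathcal B$ by giving coordinate $0$ the range $[0,a_s]$ and each coordinate in $I$ the range $[-2,3]$. Let $\mathbb P'$ be the law under which $z$ is uniform on $\mathcal B'$ and $\varpi$ is independent and uniform.

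**Symmetry.** Under $\mathbb P'$, the coordinates of $z$ in $\{0\}\cup\mathcal S_s$ are independent and identically distributed. Because $\varpi$ is uniform, the $M_s+1$ columns $c_s(i)$ with these indices are exchangeable.

Choose from these columns a basis of their span with maximal volume. By Cramer's rule, every other column is a combination of this basis with coefficients in $[-1,1]$. The basis has at most $s$ elements. Padding with zero coefficients, we see that at most $s$ columns fail to be such a combination of $s$ others. Exchangeability gives
$$\mathbb P'[G_s^c]\le\frac s{M_s+1}. \tag{14}$$

**Change of measure.** Fix $\varpi$. Divide $[1,2]$ into $1/a_s$ intervals $[y,y+a_s]$, and fix one of them. On $G_{s-1,I}$, let $\lambda$ be the minimum-norm solution of (12) at index $s-1$, and set
$$h=y\Big(\sum_{i\in I}\lambda_i\mathbf 1_i-\mathbf 1_0\Big).$$
Elsewhere set $h=0$. This vector is a measurable function of the first $s-1$ answers, and it is orthogonal to $v_1,\dots,v_{s-1}$.

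By Lemma A.1, the map $z\mapsto z+h$ preserves volume and these answers. It therefore preserves membership in $G_s$. It sends
$$\{z\in\mathcal B:\ z_0\in[y,y+a_s],\ (\varpi,z)\in G_{s-1,I}\setminus G_s\}$$
into $\{z\in\mathcal B':(\varpi,z)\notin G_s\}$. Summing over the intervals, averaging over $\varpi$, and using (14), we get
$$\mathbb P[G_{s-1,I}\setminus G_s]\le\frac1{a_s}\cdot\frac{\operatorname{vol}\mathcal B'}{\operatorname{vol}\mathcal B}\cdot\frac s{M_s}=\Big(\frac5{a_{s-1}}\Big)^{s-1}\frac s{M_s}.$$
Here factors with exponent zero are read as one. There are at most $M_{s-1}^{s-1}$ choices of $I$, so the definition of $M_s$ gives (13). $\square$

### A.2 Proof of Theorem 5.2

For the lower bound, take the instances of Theorem 4.1 with $m=q=1$. Set $\psi=(P,0,\dots,0)$ and $\theta=(1,0,\dots,0)$. The norm conditions hold, and computing $\varphi_V$ is the same as computing $PV$.

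For the upper bound, we use Theorem 2 of Abbasi-Yadkori et al. (2011). It concerns ridge regression with parameter $\lambda$, predictable features, conditionally centered $H$-sub-Gaussian noise, and $\|\theta\|_2\le B$. It states that, with probability at least $1-\delta$, at all times,
$$\|\widehat\theta-\theta\|_\Lambda\le H\sqrt{\log\det(\Lambda/\lambda)+2\log(1/\delta)}+\sqrt\lambda B.$$
With $\lambda=B^{-2}$ and $\delta=1/K$, Cauchy–Schwarz shows that our bonuses are valid with probability at least $1-1/K$.

Let $b_k=\min\{2\mathrm{CB}_k,H\}$, and let $\mathcal T_k$ be the time steps of epoch $k$. Both $b_k$ and $\pi_k$ are determined before the trajectory of that epoch, whose length is geometric with mean $H$. Theorem 4.2 therefore gives
$$\mathfrak R_K\le1+4\sqrt{D_1K}+\mathbb EU,\qquad U=\frac1H\sum_k\sum_{t\in\mathcal T_k}b_k(X_t,A_t).$$
Since $H\ge2$, we have $4\sqrt{D_1K}\le5H\sqrt{K\log A}$.

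Let $\ell=\lceil3H\log(2KH)\rceil$, and let $T$ be the total number of steps. Then $U\le T$ and $\mathbb ET^2\le2K^2H^2$. Some epoch is longer than $\ell$ with probability at most $K\gamma^\ell\le K(2KH)^{-3}$. By Cauchy–Schwarz, this event contributes at most one to $\mathbb EU$. On its complement, the trace–determinant inequality gives
$$\Gamma_{K+1}\le\Gamma:=d\log(1+K\ell B^4H^2).$$

At most $\Gamma$ epochs have $\Gamma_{k+1}-\Gamma_k>1$, and they contribute at most $\Gamma\ell$ to $U$. For any other epoch, use $\operatorname{tr}G\le\det(I+G)-1$ for positive semidefinite $G$ to obtain
$$\sum_{t\in\mathcal T_k}\|\varphi_{V_k}(X_t,A_t)\|_{\Lambda_k^{-1}}^2\le e^{\Gamma_{k+1}-\Gamma_k}-1\le2(\Gamma_{k+1}-\Gamma_k).$$
Summing and applying Cauchy–Schwarz gives
$$U\le\Gamma\ell+\frac{2\beta_{K+1}}H\sqrt{2K\ell\Gamma}=\widetilde O\big(dH+d\sqrt{HK}\big).$$
If $K\ge H$, the second term dominates. If $K<H$, the trivial bound $\mathfrak R_K\le K\le\sqrt{HK}$ suffices. $\square$

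## B. Standard Results

The following estimate underlies the usual lower bound for prediction with expert advice. We include a proof to fix the constant.

**Lemma B.1.** *Let $Z_1,\dots,Z_n$ be independent sums of $J\ge1$ independent uniform signs, with $n\ge2$. If $u=\min\{J,\lfloor\log_2n\rfloor\}$, then $\mathbb E\max_iZ_i\ge\sqrt{uJ}/10$.*

*Proof.* Divide each sum into $u$ groups of $\ell=\lfloor J/u\rfloor\ge J/(2u)$ terms and a remainder. Write each group sum as its magnitude times an independent uniform sign, tossing a coin when the sum is zero. A group sum has second moment $\ell$ and fourth moment at most $3\ell^2$. By Hölder's inequality, its expected magnitude is at least $\sqrt{\ell/3}$.

Select the first index whose $u$ group signs have the largest total. With probability $1-(1-2^{-u})^n\ge1-1/e$, all its signs are positive. Their expected total is thus at least $(1-2/e)u$. The selection is independent of the magnitudes and the remainders, so the selected sum has expectation at least
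$$(1-2/e)\,u\sqrt{\ell/3}\ge\sqrt{uJ}/10.\qquad\square$$
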